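\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rd}{{\rm d}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bE}{\mathbb E}
\newcommand{\sT}{{\mathscr T}}
\newcommand{\Tall}{\sT_{\rm all}}
\newcommand{\Tsr}{\sT_{\rm s,r}}
\newcommand{\sd}{{\rm sd}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\var}{{\rm var}}
\newcommand{\one}{{\bf 1}}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp prophet inequalities for iid random variables\\
under variance and tail restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies optimal stopping of $n$ independent and identically
distributed non--negative random variables with a known law. When the
variance is at most $\sigma^2$ we find, for every $n\ge2$, the largest
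possible difference between the expected maximum and the reward of the best
stopping rule. We do this for arbitrary rules, and for single threshold rules
that break ties at random and take the last observation by default. In each
case the least favorable distribution is unique up to translation, and it is
obtained from the Hartley--David--Gumbel extremal law by collapsing intervals
to points. The two worst--case differences are asymptotic to explicit
multiples of $\sigma\sqrt n$, with coefficients approximately $0.1424$ and
$0.1936$. Both results belong to one--parameter families of sharp inequalities,
which determine the least gain over the mean that is compatible with a given
gain of the prophet. We also show that confining the tail between two distinct
Pareto tails with finite means does not improve the limiting worst--case ratio
$1-1/e$ of these single threshold rules, and we find the exact order of
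convergence to this limit.
\end{abstract}

\section{Introduction}
A prophet inequality bounds the loss incurred by choosing among random rewards
as they arrive. For independent identically distributed (iid) rewards, the best
constants are known when the distribution is arbitrary and when its support is
bounded. Less is known about the families in between. Goldenshluger, Malinovsky
\& Zeevi (2024) proposed a numerical method for single threshold rules on such
families, and applied it to two examples: distributions with bounded variance,
and Pareto--like distributions. We treat both examples analytically, and for the
first one we also find the best constants over all stopping rules.

\paragraph{Optimal stopping.}
Let $n\ge2$, and let $X_1,\ldots,X_n$ be iid non--negative integrable random
variables with a known distribution function $F$. For a class $\sT$ of stopping
rules with values in $\{1,\ldots,n\}$ put
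\[
 V_n^*(\sT;F):=\sup_{\tau\in\sT}\bE X_\tau,\qquad
 M_n(F):=\bE\max_{1\le t\le n}X_t,\qquad M_1(F):=\bE X_1 .
\]
We consider two classes. The first is the class $\Tall$ of all rules. Here
$V_n^*(\Tall;F)=v_n$, where
\begin{equation}\label{eq:bellman}
 v_0=0,\qquad v_{k+1}=v_k+\bE(X_1-v_k)_+ .
\end{equation}
A rule is optimal if at each time $n-k$, $1\le k\le n-1$, it accepts values
above $v_k$ and rejects values below $v_k$. Independent randomization does not
increase the optimal value; see Chow, Robbins \& Siegmund (1971). The second is
the class $\Tsr$ of {\em randomized single threshold rules}. Before time $n$,
such a rule accepts values above a fixed $\theta$, rejects values below
$\theta$, and accepts the value $\theta$ with a fixed probability, using
independent coins. If it reaches time $n$, it takes $X_n$.

\paragraph{Prophet inequalities and minimax formulation.}
The worst--case regret and the worst--case competitive ratio over a family
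$\cF$ are
\[
 \cA_n^*(\sT;\cF):=\sup_{F\in\cF}\{M_n(F)-V_n^*(\sT;F)\},\qquad
 \cR_n^*(\sT;\cF):=\inf_{F\in\cF}\frac{V_n^*(\sT;F)}{M_n(F)} .
\]
Let $\cF_\sigma$, $\sigma>0$, consist of the distributions on $[0,\infty)$ with
variance at most $\sigma^2$. For $\lambda\ge0$ let $\kappa_n(\sT;\lambda)$ be the
smallest constant such that
\begin{equation}\label{eq:main}
 M_n(F)-M_1(F)\;\le\;\lambda\,[V_n^*(\sT;F)-M_1(F)]+\kappa_n(\sT;\lambda)\,\sigma,
 \qquad\forall F\in\cF_\sigma .
\end{equation}
By scaling, it does not depend on $\sigma$. The main case is $\lambda=1$, since
$\cA_n^*(\sT;\cF_\sigma)=\kappa_n(\sT;1)\sigma$. The case $\lambda=0$ is due to
Hartley \& David (1954) and Gumbel (1954): the constant is $(n-1)/\sqrt{2n-1}$,
and the extremal law is that of a multiple of $U^{n-1}$, with $U$ uniform on
$(0,1)$.

\paragraph{Prophet inequalities for optimal stopping rules.}
Hill \& Kertz (1982) characterized, by recursions, the best ratio over all
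distributions and the worst regret over distributions on $[0,1]$. By Kertz
(1986), the ratio tends to $1/\lambda_\infty$, where $\lambda_\infty\approx1.341$
is the root in $(1,\infty)$ of
\begin{equation}\label{eq:kertz}
 \int_0^1\frac{\rd y}{\lambda-g(y)}=1,\qquad g(y):=1-y+y\ln y ;
\end{equation}
see also Correa et al.\ (2021). For independent variables with variances at most
$\sigma^2$, Kennedy \& Kertz (1997) bounded the regret by $c_n\sigma\sqrt{n-1}$,
and showed that the best constants satisfy $c_n\le1/2$ and
$\liminf_n c_n\ge\sqrt{\ln2-1/2}$. Their upper bound applies to iid variables,
but their lower bound does not. Boshuizen \& Hill (1992) study a different
problem, in which the decision maker knows only moments of the law.

\paragraph{Prophet inequalities for single threshold stopping rules.}
The study of these rules goes back to Samuel--Cahn (1984). With random
tie--breaking the iid ratio is at least $1-1/e$ (Ehsani et al.\ 2018).
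Goldenshluger et al.\ (2024, Corollary~1) prove that
\begin{equation}\label{eq:rho}
 V_n^*(\Tsr;F)-M_1(F)\ge\rho_n[M_n(F)-M_1(F)],\qquad
 \rho_n:=1-(1-\tfrac1n)^{n-1}.
\end{equation}
They also represent sharp constants as values of games on the unit square.
Discretized versions of these games give their Table~2 for $\cF_\sigma$ and
their Table~3 for Pareto--like distributions. They note that sharp
difference--type inequalities beyond bounded support remain an open problem.
Kleiner (2026) solved their difference game for distributions on $[0,1]$. He
also describes work of Loiseau, Molina, Perchet, Perez--Salazar and Verdugo on
variance constraints, which concerns ratio--type inequalities under a different
stopping convention.

\paragraph{Main contributions.}
We determine $\kappa_n(\Tall;\lambda)$ and $\kappa_n(\Tsr;\lambda)$ for all
$n\ge2$ and $\lambda>0$, in terms of the solutions of explicit equations. When
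the constant is positive we construct the least favorable distribution and prove
that it is unique up to translation. We then let $n\to\infty$. For $\lambda=1$
the result is
\[
 \lim_{n\to\infty}\frac{\cA_n^*(\Tall;\cF_\sigma)}{\sigma\sqrt n}\approx0.1424,
 \qquad
 \lim_{n\to\infty}\frac{\cA_n^*(\Tsr;\cF_\sigma)}{\sigma\sqrt n}\approx0.1936 .
\]
The first limit is governed by an integral equation that extends
\eqref{eq:kertz}. For each Pareto--like family we show that the worst--case
ratio of $\Tsr$ exceeds $1-1/e$ by a quantity of exact order $n^{-r}$, with $r>0$
explicit. The decimal approximations of our constants are numerical evaluations
of the exact formulas, and the proofs do not use them.

\paragraph{Notation.}
We write $F^\leftarrow(u):=\inf\{x:F(x)\ge u\}$ and $\bar F:=1-F$. Lebesgue
measure is $|\cdot|$, and $\sd$ denotes the standard deviation.

\paragraph{Organization.}
Section~\ref{s:quantile} gives a criterion for a rule and a distribution to form
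a saddlepoint. Section~\ref{s:variance} contains the results for bounded
variance, and Section~\ref{s:pareto} those for Pareto--like distributions. The
theorems are proved in Section~\ref{s:proofs}.

\section{Quantile rules and collapsed distributions}\label{s:quantile}
Using independent randomization we may write $X_t=F^\leftarrow(U_t)$, where the
$U_t$ are iid uniform on $(0,1)$. The {\em quantile rule} with levels
$x_1,\ldots,x_{n-1}\in[0,1]$ stops at time $n-k$, if it has not yet stopped,
when $U_{n-k}>x_k$. Here $x_0:=0$. Its reward is $\int_0^1F^\leftarrow h\,\rd u$,
where
\begin{equation}\label{eq:h}
 h(u):=\sum_{k=0}^{n-1}\Big(\prod_{j=k+1}^{n-1}x_j\Big)\one\{u>x_k\}
\end{equation}
is the density of the selected $U_t$.

The levels $x_k=F(v_k)$ give an optimal rule, so $V_n^*(\Tall;F)$ is the largest
reward of a quantile rule. A rule in $\Tsr$ with one--step rejection probability
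$x$ has the same reward as the quantile rule with {\em constant level}
$x_1=\cdots=x_{n-1}=x$, and every $x\in(0,1)$ arises in this way
(Goldenshluger et al.\ 2024, proof of Theorem~2; Kleiner 2026, Lemma~2.1).
Thus $V_n^*(\Tsr;F)$ is the supremum of the rewards of constant levels. We
identify the two classes with these sets of quantile rules. For both,
$V_n^*-M_1$ is a convex, positively homogeneous and translation invariant
functional of $F^\leftarrow$.

For the constant level $x$ we have $h(u)=x^{n-1}+S(x)\one\{u>x\}$, where
$S(x):=\sum_{j=0}^{n-2}x^j$. Since
$\int_x^1F^\leftarrow\rd u\le(1-x)\theta+\bE(X_1-\theta)_+$, every $\theta\ge0$
satisfies
\begin{equation}\label{eq:single}
 \int_0^1F^\leftarrow h\,\rd u\le
 x^{n-1}M_1(F)+(1-x^{n-1})\theta+S(x)\,\bE(X_1-\theta)_+ ,
\end{equation}
with equality if $0<x<1$ and $\theta=F^\leftarrow(x)$.

Let $W:=nU^{n-1}$ with $U$ uniform on $(0,1)$, so that $\bE W=1$. For $w\ge0$
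define
\[
 H(w):=\Big(\frac wn\Big)^{\frac1{n-1}},\qquad
 \Phi(w):=\int_0^wH(s)\,\rd s=(n-1)\Big(\frac wn\Big)^{\frac n{n-1}},\qquad
 G(w):=1-w+\Phi(w).
\]
On $[0,n]$, $H$ is the distribution function of $W$, and
$G(w)=\int_w^n(1-H)=\bE(W-w)_+$ decreases strictly from $1$ to $0$.
Given non--degenerate closed intervals $I_1,\ldots,I_m\subseteq[0,n]$ with
disjoint interiors, put
\begin{equation}\label{eq:Z}
 Z:=\big|[0,W]\setminus(I_1\cup\cdots\cup I_m)\big|,\qquad
 \bar x_j:=\frac1{|I_j|}\int_{I_j}H(w)\,\rd w .
\end{equation}
We say that $Z$ is obtained by {\em collapsing} these intervals. It is a
continuous non--decreasing function of $U$, and it is constant on each event
$\{W\in I_j\}$.

\begin{theorem}\label{th:saddle}{\rm\textbf{(Saddlepoint criterion)}}
Let $\lambda>0$ and $\sT\in\{\Tall,\Tsr\}$. Suppose that a quantile rule in $\sT$
satisfies
\begin{equation}\label{eq:match}
 \lambda h(u)={\rm const}+\sum_{j=1}^m|I_j|\,\one\{u>\bar x_j\},\qquad0<u<1 .
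\end{equation}
Then
\begin{equation}\label{eq:guarantee}
 M_n(F)-M_1(F)\le\lambda\Big[\int_0^1F^\leftarrow h\,\rd u-M_1(F)\Big]
 +\sigma\,\sd(Z),\qquad\forall F\in\cF_\sigma .
\end{equation}
Suppose also that $\sd(Z)>0$ and that the rule is optimal in $\sT$ for the law of
$Z$. Then $\kappa_n(\sT;\lambda)=\sd(Z)$, and equality holds in \eqref{eq:main}
exactly for the laws of $c+\sigma Z/\sd(Z)$, $c\ge0$.
\end{theorem}

For a fixed rule, \eqref{eq:guarantee} is an instance of the method of Moriguti
(1953), which makes a weight function monotone before the Cauchy--Schwarz
inequality is applied. The task is to choose the intervals so that the rule is
also a best response to $Z$.

\section{Distributions with bounded variance}\label{s:variance}
\subsection{Optimal stopping rules}
For $\lambda\ge1$ consider the recursion
\begin{equation}\label{eq:HK}
 b_0=0,\qquad\Phi(b_k)=b_{k-1}+\lambda-1,\quad k=1,\ldots,n-1,
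\end{equation}
which is that of Hill \& Kertz (1982) in other coordinates. As a function of
$\lambda$, $b_{n-1}$ increases continuously and strictly from $0$ to $\infty$.
Let $\lambda_n>1$ be the value for which $b_{n-1}=n$.

The variance constraint leads to two interlacing sequences. For $\lambda>0$ and
$z\ge z_0:=(1-\lambda)_+$ set $b_0=0$, $d_0=z$, $\ell_0=z+\lambda-1$, and for
$k=1,\ldots,n-1$ define
\begin{equation}\label{eq:rec}
\begin{aligned}
 a_k&=b_{k-1}+d_{k-1},&\qquad b_k&=\Phi^{-1}\big(\Phi(a_k)+\ell_{k-1}\big),\\
 d_k&=\Phi(a_k)-\Phi(b_{k-1}),&\qquad\ell_k&=b_k-a_k .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:all}{\rm\textbf{(Sharp constants for all stopping rules)}}
Let $n\ge2$ and $0<\lambda<\lambda_n$. The equation $\ell_{n-1}(z)=\lambda$ has a
smallest root $z>z_0$, and at this root $0<a_1<b_1<\cdots<a_{n-1}<b_{n-1}<n$.
Let $Z$ be obtained by collapsing the intervals $[a_k,b_k]$, $1\le k\le n-1$.
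Then
\[
 \kappa_n(\Tall;\lambda)=\sd(Z)>0 .
\]
The quantile rule with levels $x_k=\ell_{k-1}/\ell_k$ guarantees \eqref{eq:main}
for every $F\in\cF_\sigma$. Up to translation, the law of $\sigma Z/\sd(Z)$ is the
only one that gives equality in \eqref{eq:main}. For $\lambda\ge\lambda_n$ one
has $\kappa_n(\Tall;\lambda)=0$.
\end{theorem}

The least favorable law has a density on an interval together with exactly $n-1$
atoms. The proof shows that the atoms lie at the law's own optimal thresholds
$v_1,\ldots,v_{n-1}$.

\subsection{Single threshold stopping rules}
For a single threshold only one interval is collapsed.

\begin{theorem}\label{th:single}{\rm\textbf{(Sharp constants for single threshold rules)}}
Let $n\ge2$ and $0<\lambda<1/\rho_n$. The system
\begin{equation}\label{eq:system}
 b-a=\lambda S(x),\qquad\Phi(b)-\Phi(a)=\lambda xS(x),\qquad
 G(b)\sum_{j=1}^{n-1}jx^{j-1}=(n-1)x^{n-2}\Phi(a)
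\end{equation}
has exactly one solution with $0<x<1$ and $0<a<b<n$. Let
$Z:=\min\{W,a\}+(W-b)_+$. Then
\[
 \kappa_n(\Tsr;\lambda)=\sd(Z)>0 .
\]
The constant level $x$ guarantees \eqref{eq:main} for every $F\in\cF_\sigma$. Up
to translation, the law of $\sigma Z/\sd(Z)$ is the only one that gives equality
in \eqref{eq:main}. For $\lambda\ge1/\rho_n$ one has $\kappa_n(\Tsr;\lambda)=0$.
\end{theorem}

The last assertion is \eqref{eq:rho}. The theorem therefore joins that inequality
to the Hartley--David--Gumbel bound by a family of sharp inequalities.

\begin{remark}
Let $\lambda=1$. For $n=2$, $W$ is uniform on $[0,2]$, both theorems collapse
$[1/2,3/2]$, and the worst--case regret is $\sigma/\sqrt{24}$. For $n=3$,
Theorem~\ref{th:all} gives $z\approx0.372$ and $\kappa_3(\Tall;1)\approx0.258$.
For $n=10$, Theorem~\ref{th:single} gives $x\approx0.883$ and
$\kappa_{10}(\Tsr;1)\approx0.59$, which agrees with Table~2 of Goldenshluger et
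al.\ (2024).
\end{remark}

Together, the inequalities \eqref{eq:main} give the exact lower bound on the
gain of the decision maker in terms of the gain of the prophet.

\begin{corollary}{\rm\textbf{(Boundary of the prophet region)}}
For $\sT\in\{\Tall,\Tsr\}$ and $0<m<\bar m:=\sigma(n-1)/\sqrt{2n-1}$,
\[
 \inf\big\{V_n^*(\sT;F)-M_1(F):\,F\in\cF_\sigma,\ M_n(F)-M_1(F)=m\big\}
 =\max_{\lambda>0}\frac{m-\sigma\kappa_n(\sT;\lambda)}{\lambda}.
\]
\end{corollary}
\begin{proof}
The range of $M_n-M_1$ on $\cF_\sigma$ is $[0,\bar m]$. Denote the infimum by
$\psi(m)$ on this interval. The quantile functions of $\cF_\sigma$ form a convex
set, on which $M_n-M_1$ is linear and $V_n^*-M_1$ is convex. Hence $\psi$ is
convex. Also $\psi(0)=0$, and $\psi(m)\ge\rho_nm$ by \eqref{eq:rho}, so $\psi$
has a positive subgradient at every interior point. Finally,
$\sigma\kappa_n(\sT;\lambda)=\sup_{m'}\{m'-\lambda\psi(m')\}\ge m-\lambda\psi(m)$,
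with equality when $1/\lambda$ is a subgradient at $m$.
\end{proof}

\begin{remark}
Without identical distributions, a variance bound does not control the regret of
single threshold rules, even for $n=3$. For $L>1$ let $X_1=L^3+1$ and $X_3=0$.
Let $X_2=L^3$ with probability $L^{-2}$, and $X_2=L^3+L$ otherwise. All variances
are at most one. A rule that can reject $X_1$ has threshold at least $L^3+1$.
After rejecting $X_1$ it earns at most $(L^3+L)(1-L^{-2})<L^3$ in expectation.
So every rule in $\Tsr$ earns at most $L^3+1$, whereas $\bE X_2>L^3+L-1$.
\end{remark}

\subsection{Long horizons}
Recall the function $g$ and the constant $\lambda_\infty$ from \eqref{eq:kertz}.
On $[0,1]$, $g$ decreases strictly from $1$ to $0$.

\begin{theorem}\label{th:limit}{\rm\textbf{(Limiting constants)}}
\begin{itemize}
\item[{\rm(i)}] Let $0<\lambda<\lambda_\infty$. There is a unique
$\delta\in(0,1)$ such that
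\begin{equation}\label{eq:delta}
 \int_0^{g^{-1}(\delta)}\frac{\rd y}{\sqrt{(\lambda-g(y))^2+4\lambda\delta}}=1,
\end{equation}
and
\begin{equation}\label{eq:lim-all}
 \lim_{n\to\infty}\frac{\kappa_n^2(\Tall;\lambda)}n
 =\frac14-\lambda-2\lambda\delta
 +\int_0^1\sqrt{(\lambda-g(y))^2+4\lambda\min\{\delta,g(y)\}}\;\rd y .
\end{equation}
\item[{\rm(ii)}] Let $0<\lambda<e/(e-1)$. The system
\begin{equation}\label{eq:lim-system}
 \beta-\alpha=\lambda\frac{1-e^{-s}}s,\qquad
 g(\alpha)-g(\beta)=\lambda(1-e^{-s}),\qquad
 \alpha=g(\beta)\frac{e^s-1-s}{s^2}
\end{equation}
has a unique solution with $s>0$ and $0\le\alpha<\beta\le1$, and
\begin{equation}\label{eq:lim-single}
 \lim_{n\to\infty}\frac{\kappa_n^2(\Tsr;\lambda)}n
 =2\int_0^\alpha[g(y)-g(\alpha)+g(\beta)]\,\rd y+2\int_\beta^1g(y)\,\rd y .
\end{equation}
\end{itemize}
\end{theorem}

Setting $\delta=0$ in \eqref{eq:delta} gives Kertz's equation \eqref{eq:kertz}.
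For $\lambda=1$ we have $\delta\approx0.0398$ and
$(s,\alpha,\beta)\approx(1.207,\,0.0584,\,0.639)$. The square roots of the two
limits are then approximately $0.1424$ and $0.1936$. Thus, for iid variables and
long horizons, the bound $\frac12\sigma\sqrt{n-1}$ of Kennedy \& Kertz (1997) can
be lowered by a factor of about $3.5$, and no further. Restricting to a single
threshold raises the worst--case regret by about $36\%$.

\section{Pareto--like distributions}\label{s:pareto}
For $1<p_1<p_0<\infty$ let $\cF(p_0,p_1)$ be the family of distributions on
$[1,\infty)$ with
\[
 x^{-p_0}\le\bar F(x)\le x^{-p_1},\qquad x\ge1 .
\]
Goldenshluger et al.\ (2024) expect lighter tails to bring the worst--case ratio
closer to one. For $p_1=5$ and $p_0=20$ their discretized values fall from
$0.897$ at $n=10$ to $0.799$ at $n=1000$. Moreover, for each fixed Pareto law
with finite mean the limiting ratio is at least $0.712$ (Correa et al.\ 2025).
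The next result shows that over the whole family the advantage vanishes in the
limit, however light the tails and however close the two exponents.

\begin{theorem}\label{th:pareto}{\rm\textbf{(Exact rate for Pareto--like families)}}
Let $1<p_1<p_0<\infty$ and
\[
 r:=\min\Big\{\frac1{2p_1-1},\ \frac{2(p_0-p_1)}{2p_0(p_1-1)+p_1}\Big\}.
\]
There are positive constants $c$ and $C$, depending only on $p_0$ and $p_1$, such
that for all sufficiently large $n$
\[
 c\,n^{-r}\;\le\;\cR_n^*\big(\Tsr;\cF(p_0,p_1)\big)-\Big(1-\frac1e\Big)
 \;\le\;C\,n^{-r}.
\]
\end{theorem}

For $p_1=5$ and $p_0=20$ the rate is $n^{-1/9}$, which is too slow for the limit
to be visible at the tabulated horizons.

\section{Proofs of main results}\label{s:proofs}
\subsection{Proof of Theorem~\ref{th:saddle}}
Put $X:=F^\leftarrow(U)$. Since $\bE W=\bE h(U)=1$,
\[
 M_n(F)-M_1(F)=\cov(X,W),\qquad
 \int_0^1F^\leftarrow h\,\rd u-M_1(F)=\cov(X,h(U)).
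\]
Define $r_j(u):=|[0,nu^{n-1}]\cap I_j|-|I_j|\,\one\{u>\bar x_j\}$. By
\eqref{eq:Z} and \eqref{eq:match}, $W-\lambda h(U)$ differs from
$Z+\sum_jr_j(U)$ by a constant. Furthermore,
\[
 \bE r_j(U)=\int_{I_j}(1-H)-|I_j|(1-\bar x_j)=0 .
\]
The function $r_j$ is non--negative on $(0,\bar x_j]$ and non--positive on
$(\bar x_j,1)$. Therefore
\begin{equation}\label{eq:rj}
 \cov(X,r_j(U))=\int_0^1[F^\leftarrow(u)-F^\leftarrow(\bar x_j)]\,r_j(u)\,\rd u\le0 .
\end{equation}
It follows that
\begin{equation}\label{eq:CS}
 \cov(X,W-\lambda h(U))\le\cov(X,Z)\le\sigma\,\sd(Z),
\end{equation}
which is \eqref{eq:guarantee}.

The function $r_j$ vanishes outside the interval $H(I_j)$. This interval contains
$\bar x_j$, and $Z$ is constant when $U$ lies in it. Hence $X=c+\sigma Z/\sd(Z)$
gives equality in \eqref{eq:rj} and \eqref{eq:CS}. If the rule is optimal for
$Z$, it is optimal for this $X$, so $\kappa_n(\sT;\lambda)=\sd(Z)$. Conversely,
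equality in \eqref{eq:main} forces $\cov(X,Z)=\sigma\,\sd(Z)$, and hence
$X=c+\sigma Z/\sd(Z)$. Here $c\ge0$ because the essential infimum of $Z$ is zero.
\qed

\subsection{Proof of Theorem~\ref{th:all}}
$1^0$. {\em A conserved quantity.} By \eqref{eq:rec},
$b_k-b_{k-1}=d_{k-1}+\ell_k$ and $\Phi(b_k)-\Phi(b_{k-1})=d_k+\ell_{k-1}$.
So $G(b_k)+\ell_k-d_k$ does not depend on $k$. Evaluating it at $k=0$ we get
\begin{equation}\label{eq:inv}
 G(b_k)+\ell_k-d_k=\lambda,\qquad k=0,\ldots,n-1 .
\end{equation}

$2^0$. {\em Existence of the root.} All quantities in \eqref{eq:rec} are
continuous in $z\ge z_0$, and all $d_k$ and $\ell_k$ are positive when $z>z_0$.
We claim that at $z=z_0$
\begin{equation}\label{eq:start}
 b_{n-1}<n,\qquad\ell_{n-1}<\lambda .
\end{equation}
If $\lambda\le1$, all $\ell_k$ vanish. Since $H\le1$ on $[0,n]$, induction gives
$d_k\le1$ and $b_k\le k$, and \eqref{eq:start} holds. If $1<\lambda<\lambda_n$,
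all $d_k$ vanish and \eqref{eq:inv} reduces to \eqref{eq:HK}. Then $b_{n-1}<n$
and $\ell_{n-1}=\lambda-G(b_{n-1})<\lambda$.

Since $b_{n-1}\ge z$, there is a smallest $z_1>z_0$ at which $b_{n-1}=n$. At
$z_1$, \eqref{eq:inv} gives $\ell_{n-1}=\lambda+d_{n-1}>\lambda$. Hence the
equation $\ell_{n-1}(z)=\lambda$ has a smallest root, and it lies in $(z_0,z_1)$.
At this root $b_{n-1}<n$, and the points are ordered as stated.

$3^0$. {\em The rule.} Let $I_k:=[a_k,b_k]$. Then $|I_k|=\ell_k$ and
$\int_{I_k}H=\ell_{k-1}$, so $\bar x_k=x_k$. Also
$\prod_{j=k+1}^{n-1}x_j=\ell_k/\lambda$. By \eqref{eq:h},
\[
 \lambda h(u)=\ell_0+\sum_{k=1}^{n-1}\ell_k\one\{u>x_k\},
\]
which is \eqref{eq:match}.

$4^0$. {\em The rule is optimal for $Z$.} Put $\theta_0:=0$ and
$\theta_k:=d_0+\cdots+d_{k-1}$. Then $Z=\theta_k$ on $\{W\in I_k\}$. For
$0\le k\le n-1$, \eqref{eq:inv} yields
\begin{equation}\label{eq:excess}
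 \bE(Z-\theta_k)_+=G(b_k)-\sum_{j=k+1}^{n-1}\int_{I_j}(1-H)
 =G(b_k)-\sum_{j=k+1}^{n-1}(\ell_j-\ell_{j-1})=G(b_k)-\lambda+\ell_k=d_k .
\end{equation}
Comparing with \eqref{eq:bellman}, we see that $\theta_k=v_k$ for the law of $Z$.
Since $x_k\in H(I_k)$, the rule accepts values above $v_k$ and rejects values
below $v_k$ at time $n-k$. It is therefore optimal. As $Z$ is not constant,
Theorem~\ref{th:saddle} gives all the assertions for $\lambda<\lambda_n$.

$5^0$. For $\lambda=\lambda_n$ take $z=0$. The intervals $I_k$ now cover $[0,n]$,
and $\ell_{n-1}=\lambda$ by \eqref{eq:inv}. Step $3^0$ applies with $Z=0$, and
\eqref{eq:guarantee} gives $\kappa_n(\Tall;\lambda_n)\le0$. The bound extends to
larger $\lambda$ because $V_n^*\ge M_1$. Degenerate distributions show that the
constant is not negative. \qed

\subsection{Proof of Theorem~\ref{th:single}}
$1^0$. {\em Existence.} Let $x^+:=\sup\{x\in[0,1]:\lambda S(x)<n\}$. Since
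$\lambda S(1-1/n)=n\lambda\rho_n<n$, we have $x^+>1-1/n$. Fix $x\in(0,x^+)$, put
$b=a+\lambda S(x)$, and let $a$ run from $0$ to $n-\lambda S(x)$. The left side of
the third equation in \eqref{eq:system} decreases strictly to zero, and the right
side increases strictly from zero. So this equation has a unique root $a(x)$,
which is interior and continuous in $x$.

Let $m(x)$ be the mean of $H$ over $[a(x),a(x)+\lambda S(x)]$. The second equation
says that $m(x)=x$. The interval has length at least $\lambda$, so $m(x)$ stays in
a compact subset of $(0,1)$. If $x^+<1$, then as $x\uparrow x^+$ the interval
tends to $[0,n]$ and $m(x)\to1-1/n<x^+$. Whether or not $x^+<1$, the function
$x-m(x)$ is thus negative near $0$ and positive near $x^+$. Hence it has a zero.

$2^0$. {\em Optimality.} Take any solution of \eqref{eq:system} with $0<x<1$ and
$0<a<b<n$. The first two equations give \eqref{eq:match} for $I_1=[a,b]$. We have
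$\bE(Z-a)_+=G(b)$ and $\bE Z=a-\Phi(a)+G(b)$. By \eqref{eq:single} with
$\theta=a$, the reward of a constant level $t\in[0,1]$ for the law of $Z$ is at
most
\[
 a-\Phi(a)t^{n-1}+G(b)\sum_{j=0}^{n-1}t^j .
\]
Equality holds at $t=x$, because $H(a)<x<H(b)$. The displayed expression is a
concave function of $t^{n-1}$. (This change of variable is used by Kleiner (2026),
who traces it to Jiang, Ma \& Zhang (2022).) By the third equation its derivative
vanishes at $t=x$. So the level $x$ is optimal for $Z$, and
Theorem~\ref{th:saddle} applies.

$3^0$. {\em Uniqueness.} By Theorem~\ref{th:saddle}, the variables $Z$ that come
from two solutions have the same law up to translation. Both have essential
infimum zero, so the laws coincide. The law determines its only atom $a$ and its
right endpoint $n-(b-a)$. It therefore determines $b$, and also $x$, which is the
mean of $H$ over $[a,b]$.

For $\lambda\ge1/\rho_n$ the assertion follows from \eqref{eq:rho}. \qed

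\subsection{Proof of Theorem~\ref{th:limit}}
We have $G(ny)=1-y+(n-1)y(y^{1/(n-1)}-1)\to g(y)$. The convergence is uniform on
$[0,1]$, since the functions are monotone and $g$ is continuous. Also
$0\le\bE Z\le\bE W=1$, so
\begin{equation}\label{eq:var}
 \var(Z)=2\int_0^\infty\bE(Z-\theta)_+\,\rd\theta+O(1).
\end{equation}

\paragraph{Proof of statement (i).}
$1^0$. We first check that $\lambda<\lambda_n$ for large $n$. Suppose that
$\lambda_n\le\lambda$ for infinitely many $n$; then $\lambda>1$. For these $n$ the
sequence \eqref{eq:HK} with parameter $\lambda_n$ partitions $[0,n]$, and
$b_k-b_{k-1}=\lambda_n-G(b_k)\le\lambda-G(b_k)$. Hence
\[
 \sum_{k=1}^{n-1}\frac{(b_k-b_{k-1})/n}{\lambda-G(b_k)}\le1 .
\]
The partition of $[0,1]$ by the points $b_k/n$ has mesh at most $\lambda/n$. In
the limit, $\int_0^1(\lambda-g)^{-1}\le1$, which contradicts
$\lambda<\lambda_\infty$.

$2^0$. Now take the sequences of Theorem~\ref{th:all}. They satisfy
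$d_{n-1}\le\cdots\le d_0=\bE Z\le1$ and $\ell_0\le\cdots\le\ell_{n-1}=\lambda$.
Put $\delta_n:=d_{n-1}=G(b_{n-1})$. The ratios $d_k/d_{k-1}$ and
$\ell_{k-1}/\ell_k$ are the means of the increasing function $H$ over the adjacent
intervals $[b_{k-1},a_k]$ and $[a_k,b_k]$. Therefore
\[
 \frac{H(b_{k-1})}{H(b_k)}\le\frac{d_k\ell_k}{d_{k-1}\ell_{k-1}}\le1 .
\]
Multiplying these inequalities and using $H(b_{n-1})\le1$ we obtain
\begin{equation}\label{eq:prod}
 H(b_k)\,d_k\ell_k\le\lambda\delta_n\le d_k\ell_k,\qquad k=0,\ldots,n-1 .
\end{equation}

$3^0$. For $y\in[b_k/n,b_{k+1}/n)$, $0\le k\le n-2$, define $D_n(y):=d_k$ and
$L_n(y):=b_{k+1}-b_k=d_k+\ell_{k+1}$. Then
\begin{equation}\label{eq:time}
 \int_0^{b_{n-1}/n}\frac{\rd y}{L_n(y)}=\frac{n-1}n,\qquad
 2\sqrt{\lambda\delta_n}\le L_n\le1+\lambda .
\end{equation}
Consider a subsequence along which $\delta_n\to\delta\in[0,1]$. Along it
$b_{n-1}/n\to g^{-1}(\delta)$. Fix $0<y<g^{-1}(\delta)$, and let $k$ be the index
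of the cell that contains $y$. Then $b_k/n\to y$ and $H(b_k)\to1$. From
\eqref{eq:inv} and \eqref{eq:prod},
\[
 \ell_k-d_k\to\lambda-g(y),\qquad d_k\ell_k\to\lambda\delta .
\]
Also $0\le\ell_{k+1}-\ell_k\le\lambda(1-H(b_k))\to0$. Consequently
\[
 L_n(y)\to R(y):=\sqrt{(\lambda-g(y))^2+4\lambda\delta},\qquad
 D_n(y)\to D(y):=\tfrac12[R(y)-\lambda+g(y)] .
\]
If $\delta=0$, Fatou's lemma and \eqref{eq:time} give
$\int_0^1|\lambda-g|^{-1}\le1$. But this integral is infinite for
$0<\lambda\le1$, and it exceeds one for $1<\lambda<\lambda_\infty$. So $\delta>0$,
and bounded convergence in \eqref{eq:time} gives \eqref{eq:delta}. The left side
of \eqref{eq:delta} is strictly decreasing in $\delta\in(0,1]$ and vanishes at
$\delta=1$. Thus the root is unique and lies in $(0,1)$, and the whole sequence
$\delta_n$ converges to it.

$4^0$. For $k\le n-2$ the interval $[\theta_k,\theta_{k+1}]$ has length $d_k$, and
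on it $d_{k+1}\le\bE(Z-\theta)_+\le d_k$ by \eqref{eq:excess}. Moreover
$\sum_kd_k(d_k-d_{k+1})\le1$ and $(Z-\theta_{n-1})_+=(W-b_{n-1})_+$. So
\eqref{eq:var} gives
\[
 \frac{\var(Z)}n=\frac2n\sum_{k=0}^{n-2}d_k^2+\frac2n\int_{b_{n-1}}^nG
 +O\Big(\frac1n\Big)
 \;\longrightarrow\;\int_{\{g>\delta\}}\frac{2D^2}R+\int_{\{g\le\delta\}}2g ,
\]
where we used $n^{-1}\sum_kd_k^2=\int D_n^2/L_n$ and bounded convergence. Finally,
\[
 \frac{2D^2}R=R-\lambda+g-\frac{2\lambda\delta}R,\qquad
 2g=\sqrt{(\lambda-g)^2+4\lambda g}-\lambda+g,\qquad\int_0^1g=\frac14 .
\]
These identities and \eqref{eq:delta} yield \eqref{eq:lim-all}.

\paragraph{Proof of statement (ii).}
Since $1/\rho_n>e/(e-1)$, Theorem~\ref{th:single} applies for every $n$. Pass to a
subsequence along which $a/n\to\alpha$, $b/n\to\beta$ and
$n(1-x)\to s\in[0,\infty]$. The first two equations in \eqref{eq:system} are
equivalent to
\[
 (b-a)/n=\lambda S(x)/n,\qquad G(a)-G(b)=\lambda(1-x^{n-1}).
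\]
If $s=0$ they give $\beta-\alpha=\lambda$ and $g(\alpha)=g(\beta)$. If $s=\infty$
they give $\alpha=\beta$ and $g(\alpha)-g(\beta)=\lambda$. Both cases are
impossible. So $0<s<\infty$, and the first two equations in
\eqref{eq:lim-system} hold. Divide the third equation in \eqref{eq:system} by
$n^2$ and use $\Phi(a)=a+O(1)$. In the limit,
$g(\beta)\int_0^1te^{-st}\rd t=\alpha e^{-s}$, which is the third equation in
\eqref{eq:lim-system}.

Next we show that \eqref{eq:lim-system} has only one solution. Since
$g'(y)=\ln y$, the first two equations imply that $s$ is the mean of $-\ln y$ over
$[\alpha,\beta]$. They also fix the length of this interval, so $s$ determines
$\alpha$ and $\beta$. Suppose that $(s',\alpha',\beta')$ is another solution, with
$s'>s$. Its interval is shorter and has a larger mean of $-\ln y$, which forces
$\beta'<\beta$. As $(e^s-1-s)/s^2$ is increasing, the third equation gives
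$\alpha'>\alpha$. Then $g(\alpha')-g(\beta')<g(\alpha)-g(\beta)$, contrary to the
second equation.

Hence the whole sequence converges. By \eqref{eq:var},
\[
 \var(Z)=2\int_0^a[G(w)-G(a)+G(b)]\,\rd w+2\int_b^nG(w)\,\rd w+O(1),
\]
and \eqref{eq:lim-single} follows. \qed

\subsection{Proof of Theorem~\ref{th:pareto}}
Throughout, $n$ is large, and $c,C$ denote positive constants that depend only on
$p_0,p_1$ and may change from line to line. Put
\begin{equation}\label{eq:eps}
 \epsilon_n:=\min_{t>0}\Big\{t^{-1}+n^2t^{-2p_0}+(t^{p_1}/n)^{1/(p_1-1)}\Big\}.
\end{equation}
The first two terms decrease in $t$ and the third increases. Equating the third
term with each of the others gives the two exponents in the definition of $r$.
Hence $cn^{-r}\le\epsilon_n\le Cn^{-r}$. Note that $r<1$.

For $\theta\ge0$ write $\Pi:=\bE(X_1-\theta)_+$ and $B:=\theta+n\Pi$. Then
\begin{equation}\label{eq:Delta}
 M_n(F)=B-\Delta,\qquad
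 \Delta:=\int_0^\theta F^n\,\rd x+\int_\theta^\infty(F^n-1+n\bar F)\,\rd x .
\end{equation}
By Taylor's formula the last integrand lies between $0$ and $(n\bar F)^2$, and it
is at least $c(n\bar F)^2$ wherever $\bar F\le1/n$.

$1^0$. {\em Lower bound.} Let $F\in\cF(p_0,p_1)$ and
$\theta=F^\leftarrow(1-1/n)$. By \eqref{eq:single}, the level $1-1/n$ earns
$\rho_nB+(1-\rho_n)M_1(F)$. Since $M_1(F)\ge1$ and $\rho_n=1-e^{-1}+O(1/n)$,
\begin{equation}\label{eq:lower}
 \frac{V_n^*(\Tsr;F)}{M_n(F)}\ge1-\frac1e-\frac Cn+c\,\frac{1+\Delta}B .
\end{equation}
This suffices if $\Delta\ge B/100$.

Suppose next that $\Delta<B/100$ and $n\Pi<B/100$, and let
$\theta':=F^\leftarrow(1-2/n)$. By \eqref{eq:Delta},
$(\theta-\theta')(1-2/n)^n\le\Delta$, so $\theta'\ge\theta-8\Delta\ge0.91B$. The
level $1-2/n$ then earns at least $[1-(1-2/n)^{n-1}]\theta'\ge3B/4$, and the ratio
is at least $3/4$.

It remains to consider $n\Pi\ge B/100$. Define $y$ by
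$\int_y^\infty x^{-p_1}\rd x=\Pi/2$. The upper bound on $\bar F$ gives $y>\theta$
and $\int_\theta^y\bar F\ge\Pi/2$. By the Cauchy--Schwarz inequality,
\[
 \Delta\ge cn^2\int_\theta^y\bar F^2\ge\frac{cn^2\Pi^2}y
 \ge cB^2(B/n)^{1/(p_1-1)}=cB\,(B^{p_1}/n)^{1/(p_1-1)} .
\]
The lower bound on $\bar F$ gives
$\Delta\ge cn^2\int_B^\infty x^{-2p_0}\rd x\ge cn^2B^{1-2p_0}$. Taking $t=B$ in
\eqref{eq:eps} we conclude that $(1+\Delta)/B\ge c\epsilon_n$. As
$1/n=o(\epsilon_n)$, the lower bound follows from \eqref{eq:lower}.

$2^0$. {\em A hard distribution.} We imitate, inside the family, the two--point
example of Ehsani et al.\ (2018). Let $\theta$ be a minimizer in \eqref{eq:eps}.
Then
\begin{equation}\label{eq:theta}
 \theta\ge1/\epsilon_n,\qquad n^2\theta^{-2p_0}\le\epsilon_n,\qquad
 n\theta^{-p_1}\ge\epsilon_n^{1-p_1}\ge\ln n .
\end{equation}
For $y\ge2\theta$ define
\[
 \bar F(x):=\max\Big\{x^{-p_0},\ \frac{\ln n}n\,\one\{x<\theta\},\
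 y^{-p_1}\one\{x<y\}\Big\},\qquad x\ge1 .
\]
By \eqref{eq:theta}, $F\in\cF(p_0,p_1)$. The quantity $n\Pi/\theta$ is continuous
in $y$. It is at least $2^{-p_1}\ln n$ at $y=2\theta$, and its limit as
$y\to\infty$ is at most $C\sqrt{\epsilon_n}$. We may therefore choose $y$ so that
\[
 \theta=(e-2)\,n\Pi .
\]
From $\Pi\ge y^{1-p_1}/2$ we get
$ny^{-p_1}\le Cn(\theta/n)^{p_1/(p_1-1)}\le C\epsilon_n$. With \eqref{eq:theta}
this gives
\[
 \Delta\le\frac\theta n+n^2\big(\theta^{1-2p_0}+y^{-p_1}\Pi\big)\le C\epsilon_nB,
 \qquad
 M_1(F)+\Pi\le\frac{p_0}{p_0-1}+\frac{\theta\ln n}n+2\Pi\le C\epsilon_nB .
\]

$3^0$. {\em Upper bound.} For a level $x$ put $q:=x^{n-1}$. Then
$S(x)\le1+n\int_0^1q^t\rd t$. By \eqref{eq:single} the reward of this level is at
most
\[
 M_1(F)+\Pi+f(q),\qquad f(q):=(1-q)\theta+n\Pi\int_0^1q^t\,\rd t .
\]
The function $f$ is concave, and $f'(1/e)=-\theta+(e-2)n\Pi=0$. So
$f\le f(1/e)=(1-1/e)B$, and
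\[
 \frac{V_n^*(\Tsr;F)}{M_n(F)}\le\frac{1-1/e+C\epsilon_n}{1-C\epsilon_n}.
\]
This proves the upper bound. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Boshuizen, F. A. \& Hill, T. P. (1992), Moment--based minimax stopping
functions for sequences of random variables, {\em Stochastic Process. Appl.}
{\bf43}, 303--316.
\item Chow, Y. S., Robbins, H. \& Siegmund, D. (1971), {\em Great Expectations:
The Theory of Optimal Stopping}, Houghton Mifflin, Boston.
\item Correa, J., Foncea, P., Hoeksma, R., Oosterwijk, T. \& Vredeveld, T. (2021),
Posted price mechanisms and optimal threshold strategies for random arrivals,
{\em Math. Oper. Res.} {\bf46}, 1452--1478.
\item Correa, J., Livanos, V., Pizarro, D. \& Verdugo, V. (2025), Posted pricing
and competition in large markets, arXiv:2505.18061.
\item Ehsani, S., Hajiaghayi, M., Kesselheim, T. \& Singla, S. (2018), Prophet
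secretary for combinatorial auctions and matroids, {\em Proc. 29th ACM--SIAM
Symposium on Discrete Algorithms}, 700--714.
\item Goldenshluger, A., Malinovsky, Y. \& Zeevi, A. (2024), Optimal single
threshold stopping rules and sharp prophet inequalities, arXiv:2404.12949.
\item Gumbel, E. J. (1954), The maxima of the mean largest value and of the range,
{\em Ann. Math. Statist.} {\bf25}, 76--84.
\item Hartley, H. O. \& David, H. A. (1954), Universal bounds for mean range and
extreme observation, {\em Ann. Math. Statist.} {\bf25}, 85--99.
\item Hill, T. P. \& Kertz, R. P. (1982), Comparisons of stop rule and supremum
expectations of i.i.d.\ random variables, {\em Ann. Probab.} {\bf10}, 336--345.
\item Jiang, J., Ma, W. \& Zhang, J. (2022), Tightness without counterexamples: a
new approach and new results for prophet inequalities, arXiv:2205.00588.
\item Kennedy, D. P. \& Kertz, R. P. (1997), A prophet inequality for independent
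random variables with finite variances, {\em J. Appl. Probab.} {\bf34}, 945--958.
\item Kertz, R. P. (1986), Stop rule and supremum expectations of i.i.d.\ random
variables: a complete comparison by conjugate duality, {\em J. Multivariate Anal.}
{\bf19}, 88--112.
\item Kleiner, I. (2026), Exact finite--horizon difference prophet inequalities
for randomized single--threshold rules, arXiv:2611.38122.
\item Moriguti, S. (1953), A modification of Schwarz's inequality with
applications to distributions, {\em Ann. Math. Statist.} {\bf24}, 107--113.
\item Samuel--Cahn, E. (1984), Comparison of threshold stop rules and maximum for
independent nonnegative random variables, {\em Ann. Probab.} {\bf12}, 1213--1216.
\end{list}
\end{document}
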